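# On Thrashing in a Caching System with Object Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a cache with object sharing, $J$ proxies keep separate LRU-lists, each confined to its own allocation, and an object's length is split equally among the lists that hold it. We ask whether such a cache must stop missing once it has room for everything that is requested. It need not. Suppose $B$ memory units are allocated equally to proxies that all use the same $N$ unit-length objects, and let $H_J\sim\ln J$ be the harmonic number. If $B\ge H_JN+J$, misses cease under every request order. If $B\le(H_J-1-\ln2)N-J$, identical cyclic scans can be interleaved so that every request misses forever. The sufficient condition extends to arbitrary working sets, lengths and allocations. For large $J$ and allocations of at least $(\ln J)^4$ objects, no cross-monotone splitting rule lowers the factor $H_J$ by more than $O(\ln\ln J)$. For the same $N$ objects, a rule that remembers which holder came first needs only $B\ge N+J$.

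## I. Introduction

Memory at the network edge is costly, and the tenants of an edge cache often want the same content. Kesidis et al. [1] study a system, based on [2], that exploits this. Every proxy pays for an allocation and runs its own LRU-list. An object held by $k$ lists is stored once, and each of those lists is charged $1/k$ of its length. The operator can then overbook, promising each proxy the performance of a dedicated cache larger than its allocation.

The simplest such promise is that a fixed working set will eventually be served without misses. An ordinary LRU cache keeps this promise whenever the working set fits. With object sharing, $J$ proxies that use the same $N$ unit-length objects can hold all of them at a charge of $N/J$ each. The analysis in [1] assumes that allocations are smaller than this. We ask what happens when they are larger: *must the lists reach the state in which everything is cached, or can the system thrash [3] although everything fits?*

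The difficulty is that a proxy evicts according to current charges. If other proxies later pick up its objects, its charge falls, but what it evicted does not come back. The successive holders of one object can therefore be rationed at prices $1,\frac12,\frac13,\ldots$, so that one unit of memory absorbs up to $H_J=1+\frac12+\cdots+\frac1J$ units of allocation. We show that nearly all of this loss can be sustained forever.

**Summary of contributions:**

- For arbitrary working sets and lengths, misses cease under every request order if each proxy is allocated $H_d/d$ times the length of each of its objects, plus one maximal object length. Here $d$ is the number of proxies that use the object (Prop. IV.2).
- For $N$ common unit-length objects and equal allocations, the total memory needed to exclude thrashing lies between $(H_J-1-\ln2)N-J$ and $(H_J-1+O(1/\ln J))N+J$ (Prop. V.2). In the lower bound all proxies issue the same cyclic sequence, and only the timing is chosen adversarially.
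- In that setting, equal splitting is asymptotically optimal among cross-monotone rules. These are the rules that depend on the set of current holders and never raise a holder's share when another joins. For large $J$ and allocations of at least $(\ln J)^4$, each such rule can thrash with total memory $(\ln J-O(\ln\ln J))N$ (Prop. VI.2). Charging the most senior holder removes the logarithm (Prop. VI.3).

These are worst-case results. They do not contradict the approximation of [1], which concerns the Independent Reference Model (IRM).

Section II reviews earlier work and Section III defines the system. Section IV gives allocations that prevent thrashing, and Section V gives interleavings that cause it. Other splitting rules are treated in Section VI. Section VII lists what remains open.

## II. Related prior work

The closest work is [1]. It proves that a proxy does at least as well with object sharing as with a private LRU cache of the same allocation. It also approximates hit probabilities under the IRM and proposes using the approximation for overbooking. In our setting, its comparison with private caches excludes thrashing only when each allocation is at least $N$, i.e., when $B\ge JN$. We know of no better earlier bound for this system, and of no earlier example of thrashing with memory to spare.

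Fairness and incentives for shared cached objects are studied in [2], [4]. Pooled and partitioned LRU caches are compared under stochastic demand in [5], [6]. Worst-case analysis of LRU with extra memory goes back to [7]. A multi-tenant version with reserved capacities is given in [8], where the tenants' pages are disjoint. Workers that scan common data out of phase are modeled in [9]. There the cache is pooled, and a pooled LRU cache that can hold all the data does not thrash.

Harmonic numbers are familiar in cost-sharing games. The sum in the proof of Prop. IV.2 is Rosenthal's potential [10], which gives the $H_J$ price of stability in [11]. The timing of arrivals and departures can greatly affect the outcome of such games [12]. The Shapley value, which here is equal splitting, is known to be optimal by other criteria among cross-monotone methods [13] and among certain network protocols [14]. Those results concern agents who optimize. Our proxies have hard budgets and follow LRU, and the issue is whether the dynamics settle at all.

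## III. Object sharing and thrashing

Proxy $i\in[J]=\{1,\ldots,J\}$ has an allocation $b_i>0$ and an LRU-list $L_i$. We take $J\ge2$. Object $n$ has length $\ell_n\le\ell_{\max}$, and $\mathcal P(n)$ is the set of proxies whose lists hold it. The *charge* of proxy $i$ is
$$c_i=\sum_{n\in L_i}\frac{\ell_n}{|\mathcal P(n)|}.$$

A request by $i$ for $n$ is a *hit* if $n\in L_i$ and a *miss* otherwise. As in [1], a miss is served with the full delay even if another list holds the object. In either case $n$ is placed at the head of $L_i$. Then, while some list has $c_j>b_j$, one such list evicts its tail and the charges are updated. In [1] the list with the largest overflow $c_j-b_j$ is chosen. Our results hold for any choice.

Each proxy has a finite, nonempty *working set* $W_i$. A request sequence is *admissible* if each proxy $i$ requests only objects of $W_i$, and requests each of them infinitely often. Such a sequence splits into consecutive *rounds*, each ending as soon as every proxy has requested its whole working set within it.

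The system *thrashes* on an admissible sequence if there are infinitely many misses. It is *safe* if it thrashes on no admissible sequence, from any initial state.

The *common-catalog system* is the special case with $N$ unit-length objects in all, $W_i=[N]$ and $b_i=b$. Its total memory is $B=Jb$.

Our lower bounds start from empty lists and rest on two facts.

- **(F1)** A list gains objects only through requests of its own proxy.
- **(F2)** A list consists of the objects most recently requested by its proxy. So, if $A$ is the set of the $|A|$ objects most recently requested by $i$, and holding all of $A$ would exceed $b_i$, then $L_i\subsetneq A$ once evictions have finished.

## IV. Allocations that prevent thrashing

### A. Ordering the proxies by their last loss

Proxies overflow at different times, so their charges at those times cannot simply be added. The next proposition extracts a single static configuration from the history.

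**Proposition IV.1.** *Suppose an admissible sequence has a miss after round $J+1$. Then there are a nonempty set $S\subseteq[J]$, a linear order $\preceq$ on $[J]$ in which $S$ comes last, and sets $A_i\subseteq W_i$, such that $A_i=W_i$ for $i\notin S$ and*
$$\sum_{n\in A_i}\frac{\ell_n}{|\{j\preceq i:n\in A_j\}|}>b_i-\ell_{\max}\qquad\text{for all } i\in S.\tag{1}$$

**Proof:** Call the eviction from $L_i$ of an object of $W_i$ a *loss* of $i$. Let $S_0=[J]$, and for $r\ge1$ let $S_r$ be the set of proxies having a loss after round $r$. The missed object was requested by the same proxy in round $J+1$, so $S_J\neq\emptyset$. Since $S_0\supseteq S_1\supseteq\cdots\supseteq S_J$, there is an $r<J$ with $S_r=S_{r+1}=:S$.

A proxy $i\notin S$ has no loss after round $r$, so it holds all of $W_i$ from the end of round $r+1$ onward. Put these proxies first, in any order.

Choose a time by which every member of $S$ has had a loss after round $r+1$. Order $S$ by their last losses up to that time, and let $A_i$ be the list of $i$ immediately after its last loss. After round 1, objects of $W_i$ precede all other objects in $L_i$. The evicted tail was in $W_i$, so $A_i\subseteq W_i$.

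Immediately after this loss, $c_i>b_i-\ell_{\max}$. At that moment every $j\prec i$ still holds all of $A_j$. So the left side of (1) is at least $c_i$. ∎

### B. Arbitrary working sets

Let $d_n$ be the number of working sets that contain $n$. If every proxy holds exactly its working set, then $c_i=\sum_{n\in W_i}\ell_n/d_n$. It suffices to multiply each term by $H_{d_n}$ and add room for one object.

**Proposition IV.2.** *If*
$$b_i\ \ge\ \ell_{\max}+\sum_{n\in W_i}\ell_n\frac{H_{d_n}}{d_n}\qquad\text{for all } i,\tag{2}$$
*then, from any initial state, no admissible sequence has a miss after round $J+1$.*

**Proof:** Otherwise, sum (1) over $i\in S$. Suppose $s_n\geq 1$ members of $S$ have $n$ in their working sets. The other $d_n-s_n$ users of $n$ precede them in the order and have $n\in A_j$. So, with $H_0=0$, object $n$ contributes at most
$$\ell_n\,(H_{d_n}-H_{d_n-s_n})\ \le\ \ell_n\,s_n\frac{H_{d_n}}{d_n}.$$
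The inequality holds because the $s_n$ smallest terms of $H_{d_n}$ have average at most $H_{d_n}/d_n$. Hence
$$\sum_{i\in S}(b_i-\ell_{\max})<\sum_{i\in S}\sum_{n\in W_i}\ell_n\frac{H_{d_n}}{d_n},$$
contradicting (2). ∎

### C. A sharper bound for a common catalog

Imagine that objects are divisible and that proxies with unit allocations arrive one at a time. Each takes everything already cached and spends what remains on new material. If the $k$th proxy adds an amount $m_k$, then
$$\sum_{k=1}^j\frac{m_k}{j-k+1}=1\qquad\text{for all }j\ge1.\tag{3}$$
We take (3) as the definition of $m_k$, and set $M_0=0$ and $M_j=m_1+\cdots+m_j$. The numbers $m_k=1,\frac12,\frac5{12},\frac38,\ldots$ are the classical Adams–Bashforth coefficients [15]. We derive the properties that we need.

**Proposition IV.3.** *The $m_k$ are positive and decreasing, and*
$$H_{j+1}-1\ \le\ j/M_j\ \le\ H_j\qquad\text{for all } j\ge 1.\tag{4}$$
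*Moreover, $j/M_j=H_j-1+O(1/\ln j)$ as $j\to\infty$.*

**Proof:** Taking generating functions in (3) gives
$$\sum_{k\ge1}m_kz^{k-1}=\frac{-z}{(1-z)\ln(1-z)}=\int_0^1(1-z)^{-u}\,du .$$
So $m_k=\int_0^1\prod_{r=1}^{k-1}\frac{r-1+u}{r}\,du$, which is positive and decreasing in $k$.

Summing the first $j$ equations (3) gives $j=\sum_{k\le j}m_kH_{j-k+1}\le M_jH_j$. Both factors in this sum decrease with $k$, so Chebyshev's sum inequality gives
$$\frac j{M_j}\ \ge\ \frac1j\sum_{k\le j}H_k=\Big(1+\frac1j\Big)H_j-1\ \ge\ H_{j+1}-1 .$$

Dividing the generating function by $1-z$ and putting $y=1-u$ yields
$$\frac{M_j}{j}=\int_0^1\prod_{r=2}^j\Big(1-\frac yr\Big)dy .$$
Let $j\ge2$ and $x=H_j-1$. Since $\ln(1-t)\ge-t-t^2$ on $[0,\frac12]$, the product is at least $e^{-xy}(1-y^2)$. This expression is negative for $y>1$, so
$$\frac{M_j}{j}\ \ge\ \int_0^\infty e^{-xy}(1-y^2)\,dy=\frac1x-\frac2{x^3}.$$
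Together with (4), this proves the last claim. ∎

**Proposition IV.4.** *In the common-catalog system, if $N\le(b-1)M_J$ then, from any initial state, no admissible sequence has a miss after round $J+1$.*

**Proof:** Otherwise, apply Prop. IV.1 and label the proxies $1,\ldots,J$ in the order $\preceq$. Let $x_j$ be the left side of (1) for proxy $j$, and let $f$ be the first member of $S$. For $j\ge f$ we have $x_j>b-1$. For $j<f$ we have $x_j=N/j\ge N/f\ge x_f>b-1$. Therefore
$$\sum_{j=1}^Jm_{J-j+1}\,x_j>(b-1)M_J .$$

Consider an object that belongs to $A_j$ exactly for $j\in\{j_1<\cdots<j_r\}$, where $r\ge1$. Then $J-j_a+1\ge r-a+1$. Since $m_k$ is decreasing, the object's contribution to the left side is
$$\sum_{a=1}^r\frac{m_{J-j_a+1}}a\ \le\ \sum_{a=1}^r\frac{m_{r-a+1}}a=1,$$
by (3). So $N>(b-1)M_J$, a contradiction. ∎

## V. Interleavings that cause thrashing

Throughout this section the system is the common-catalog system, and every proxy issues the same sequence
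$$1,2,\ldots,N,\ 1,2,\ldots,N,\ \ldots$$
The next object is always the proxy's least recently requested one. So a request is a hit only if that proxy's list holds the whole catalog.

Suppose first that the proxies move in lockstep, all requesting one object before any requests the next. No charge ever exceeds $1+(N-1)/J$. So, if $B\ge N+J-1$, every request after the first pass is a hit. We now change only the interleaving.

### A. Nested scans

Let each proxy $j<J$ be interrupted once per pass, and let proxy $j+1$ make an entire pass during the interruption.

**Proposition V.1.** *If*
$$N\ \ge\ (b+1)\big(M_{\lfloor J/2\rfloor}+M_{\lceil J/2\rceil}\big),\tag{5}$$
*then the $J$ cyclic sequences have a periodic interleaving, with one pass per proxy per period, under which every request misses.*

**Proof:** Let $a_s=\lfloor(b+1)M_s\rfloor$. Since $M_s$ is concave in $s$, (5) gives
$$a_s+a_{J-s}\le N\qquad\text{for }0\le s\le J.\tag{6}$$
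For $1\le s\le J$, summation by parts gives
$$\sum_{k=1}^s\frac{a_k-a_{k-1}}{s-k+1}=a_s-\sum_{k=1}^{s-1}\frac{a_k}{(s-k)(s-k+1)}\ >\ b.\tag{7}$$
Indeed, without rounding this quantity equals $b+1$, by (3). Rounding $a_s$ down lowers it by less than 1, and rounding the other $a_k$ down cannot lower it.

One period consists of the following $2J$ bursts:

1. for $j=1,2,\ldots,J$, proxy $j$ requests objects $1,\ldots,a_j$;
2. for $j=J,J-1,\ldots,1$, proxy $j$ requests objects $a_j+1,\ldots,N$.

Let $F_s$ be the set of the first $a_s$ objects and $G_s$ the set of the last $a_s$ objects. We claim that during either burst of proxy $j$,
$$L_i\subseteq F_i\ \text{ for } i<j,\qquad L_i\subseteq G_{J+1-i}\ \text{ for } i>j.\tag{8}$$
This holds initially, and by (F1) it persists through a burst if it holds at the start. Suppose that it holds for a burst of $j$.

By (6), $F_j$ is disjoint from $G_{J-j}$, which contains the lists of all $i>j$. So, for $k\le j$, an object of $F_k\setminus F_{k-1}$ can be held only by the $j-k+1$ proxies $k,\ldots,j$. By (7), proxy $j$ cannot afford all of $F_j$.

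Likewise, put $s=J+1-j$. By (6), $G_s$ is disjoint from $F_{j-1}$. So, for $k\le s$, an object of $G_k\setminus G_{k-1}$ can be held only by the $s-k+1$ proxies $j,\ldots,J+1-k$. By (7), proxy $j$ cannot afford all of $G_s$.

By (F2), $L_j\subseteq F_j$ at the end of a burst of the first kind, and $L_j\subseteq G_{J+1-j}$ at the end of a burst of the second kind. In either case (8) holds for the next burst, which proves the claim.

In particular, no list holds the whole catalog after any request has been processed. So every request misses. ∎

For example, take $J=3$, $b=100$ and $N=253$, so that $B=300$. In lockstep no charge exceeds 85, and only the first pass misses. If instead the proxies pause after objects 101, 151 and 193 as above, none of them ever has a hit.

### B. The threshold and numerical values

Define
$$\kappa_J^-=\frac{J}{M_{\lfloor J/2\rfloor}+M_{\lceil J/2\rceil}},\qquad \kappa_J^+=\frac J{M_J}.$$

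**Proposition V.2.** *The common-catalog system is safe if $B\ge\kappa_J^+N+J$. If $B\le\kappa_J^-N-J$, some interleaving of identical cyclic scans makes every request miss. Moreover,*
$$H_J-1-\ln2\ \le\ \kappa_J^-\ \le\ \kappa_J^+\ \le\ H_J ,$$
*and $\kappa_J^+=H_J-1+O(1/\ln J)$.*

**Proof:** The first two claims restate Props. IV.4 and V.1. Concavity of $M_s$ gives $\kappa_J^-\le\kappa_J^+$. For $s\in\{\lfloor J/2\rfloor,\lceil J/2\rceil\}$ we have $H_J-H_{s+1}\le\ln\frac J{s+1}\le\ln2$. So (4) gives $s\ge(H_J-1-\ln2)M_s$. Adding the inequalities for the two halves gives the lower bound on $\kappa_J^-$. The remaining claims are in Prop. IV.3. ∎

The following values are computed from (3) and rounded outward. The prototype experiments of [1] use nine proxies.

| $J$ | 3 | 4 | 6 | 9 |
|---|---|---|---|---|
| $\kappa_J^-$ | 1.20 | 1.33 | 1.56 | 1.82 |
| $\kappa_J^+$ | 1.57 | 1.75 | 2.03 | 2.32 |

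### C. Round-robin scans

Round-robin service with a fixed quantum is almost as harmful, if the proxies are evenly staggered.

**Proposition V.3.** *Let $q\le J$ and $\delta$ be positive integers with $\delta H_q>b$ and $N\ge(J+q-1)\delta$. At step $k=1,2,\ldots$, let the proxy congruent to $k$ modulo $J$ advance to position $k\delta$ of its cyclic sequence. Then every request misses.*

**Proof:** We show by induction that, after step $k$, the active proxy holds only objects at positions in $((k-q)\delta,k\delta]$. This is clear for $k\le q$, and in those steps its list has at most $q\delta<N$ objects.

Let $k>q$. By induction and (F1), all other lists lie within the positions $((k-J-q+1)\delta,k\delta]$. There are at most $N$ of these, so they name distinct objects. For $1\le r\le q$, the $\delta$ objects at positions in $((k-r)\delta,(k-r+1)\delta]$ can be held only by the $r$ proxies active at steps $k-r+1,\ldots,k$. Holding all $q\delta$ of these objects would cost the active proxy at least $\delta H_q>b$. So its list is never the whole catalog, and (F2) completes the induction. ∎

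Taking $q=\lceil J/\ln J\rceil$ for $J\ge3$, and letting $b\to\infty$, gives thrashing at $B/N=H_J-\ln\ln J-O(1)$.

### D. Discussion: overbooking

In the terms of [1], suppose each proxy of the common-catalog system is promised the performance of a dedicated cache of size $N$. The overbooking ratio is then $JN/B$. For large $N$, the charges in the fully cached state suggest that this ratio can approach $J$. By Prop. V.2, the largest ratio for which the promise is eventually kept under every request order is $J/(\ln J+O(1))$.

For heterogeneous proxies, (2) is an admission test that needs only the working sets, and no request rates.

### E. Discussion: evicting only when memory is full

An operator might evict only while the total length of held objects exceeds the total allocation, always from a list of largest overflow. Such a list is over its allocation, so the proofs of Section IV still apply. They also apply when further proxies are present, since additional holders only lower charges.

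If the $J$ proxies are alone and $B\ge N$, this variant never evicts. In a large, busy cache, however, thrashing returns. Add $J'\ge Jb$ background proxies with unit allocations, which request only new unit-length objects. Between requests the overflows sum to at most zero. So the background overflows sum to at most $Jb$, and one of them is at most 1.

After each request of an original proxy, and for as long as some original proxy has overflow above 2, let a background proxy with overflow at most 1 make a request. Background overflows never exceed 2. So each of these requests either increases the occupancy or causes an eviction from an original list, and the process ends.

Thus every original charge is at most $b+2$ before each original request. Our lower-bound proofs use only this bound, (F1) and (F2). They therefore hold for the original proxies with $b+2$ in place of $b$.

## VI. Other ways to split an object's length

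### A. Cross-monotone rules

One might hope to avoid the logarithm by weighting the proxies, by giving them priorities, or by using a per-object hash to decide which holder pays.

In the common-catalog system, a *splitting rule* assigns shares $\xi_n(i,P)\ge0$ to the members $i$ of each nonempty $P\subseteq[J]$, with $\sum_{i\in P}\xi_n(i,P)=1$. The charges become $c_i=\sum_{n\in L_i}\xi_n(i,\mathcal P(n))$, and the system is otherwise as in Section III. The rule is *cross-monotone* [13] if
$$\xi_n(i,P)\ge\xi_n(i,P')\qquad\text{whenever } i\in P\subseteq P'.$$
The shares may otherwise depend arbitrarily on the object and on the identities of its holders.

A *trap* for a set $Q$ of proxies in a set $X$ of objects consists of a linear order $\preceq$ on $Q$ and sets $A_i\subseteq X$ such that
$$C_i:=\sum_{n\in A_i}\xi_n\big(i,\{j\preceq i:n\in A_j\}\big)>b\qquad\text{for all } i\in Q.\tag{9}$$

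If $d$ proxies pick up an object in random order, their shares on arrival have expected sum $H_d$ under any rule. But this sum might fall on very few of them, whereas a trap must overcharge every proxy, using one order for all objects. We first equalize the expected charges. We then use cross-monotonicity to show that the charges are concentrated.

We use the Efron–Stein inequality in the following form [16, Thm. 3.1]. If $Z$ is a square-integrable function of independent variables $t_j$, and $Z_j$ is a square-integrable function of the variables other than $t_j$, then $\operatorname{Var}Z\le\sum_j\mathbb E(Z-Z_j)^2$. Step 3 below is modeled on the treatment of self-bounding functions in [16].

**Proposition VI.1.** *There is an absolute constant $q_0$ with the following property. Let $|Q|=q\ge q_0$, $\lambda=\ln q$ and $b\ge\lambda^4$. Under any cross-monotone rule, $Q$ has a trap in every set $X$ of at least $qb/(\lambda-9\ln\lambda)$ objects.*

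**Proof:** Put $p=\lambda^{-4}$, $w=\lambda^{-2}$, $v=\lceil q/\lambda^2\rceil$ and
$$h=\int_0^{pw}\frac{1-(1-z)^v}{z}\,dz .$$
The same integral over $[0,1]$ equals $H_v$, so
$$h\ \ge\ H_v-\ln\frac1{pw}\ \ge\ \lambda-8\ln\lambda .$$
Choose $X_0\subseteq X$ with $|X_0|=\lceil qb/h\rceil$; the count in Step 4 shows that $X$ is large enough. Let $\bar\xi$ be the average of $\xi_n$ over $n\in X_0$. It is cross-monotone and its shares sum to 1.

*Step 1: equalizing the means.* For $i\in V\subseteq Q$, let $g_{i,V}(z)=\mathbb E\,\bar\xi(i,T\cup\{i\})$, where $T$ contains each member of $V\setminus\{i\}$ independently with probability $z$. Then $z\,g_{i,V}(z)$ is the expected share of $i$ when each member of $V$ is a holder independently with probability $z$. Hence
$$\sum_{i\in V}z\,g_{i,V}(z)=1-(1-z)^{|V|}.$$
So, when $|V|=v$, the numbers $r_{i,V}=\int_0^{pw}g_{i,V}(z)\,dz$ sum to $h$ over $i\in V$.

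We assign weights $\mu_V\ge0$ to the sets of size $v$, and write $r_i=\sum_{V\ni i}\mu_Vr_{i,V}$. Start with zero weights. While at least $v$ proxies have $r_i<b$, take a set $V$ of $v$ such proxies and raise $\mu_V$ until one of them reaches $b$. At the end every $r_i\le b$, with equality for all but at most $v-1<q/\lambda^2$ proxies. Also $h\sum_V\mu_V=\sum_ir_i\le qb$, so $\sum_V\mu_V\le|X_0|$.

*Step 2: a random construction.* Order $Q$ by independent uniform times $t_j\in[0,1]$. Independently for each $n\in X_0$, choose a set $V$ with probability $\mu_V/|X_0|$, leaving $n$ unused with the remaining probability. Then choose a uniform time $s\in[0,1]$. For each $j\in V$ with $t_j>s$, put $n$ in $A_j$ independently with probability $p$.

Fix a proxy $i$ with $r_i=b$, and condition on a value $t_i\ge w$. Given all the times $t=(t_j)$, the quantity $C_i$ in (9) is a sum of independent $[0,1]$-valued variables. Substituting $x=t_i-s$ shows that its conditional mean is at least
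$$R:=p\sum_{V\ni i}\mu_V\int_0^wf_V(x)\,dx .$$
Here $f_V(x)=\mathbb E[\bar\xi(i,T\cup\{i\})\mid t]$, where $T$ contains each $j\in V$ with $t_i-x<t_j<t_i$ independently with probability $p$. Averaging over the times other than $t_i$ gives $\mathbb Ef_V(x)=g_{i,V}(px)$. Thus $\mathbb ER=r_i=b$.

*Step 3: concentration.* For $j\ne i$, let $R_j$ be defined like $R$, with the same weights but with $f_{V\setminus\{j\}}$ in place of $f_V$. It does not depend on $t_j$, and
$$(1-p)R_j\le R\le R_j .$$
The upper bound is cross-monotonicity. The lower bound holds because shares are nonnegative and $j$ is left out of $T$ with probability at least $1-p$. Consequently,
$$\big(\sqrt{R_j}-\sqrt R\big)^2\ \le\ \frac{(R_j-R)^2}{R_j}\ \le\ p\,(R_j-R),\tag{10}$$
where the middle term is read as 0 if $R_j=0$.

If each $j$ is given its own inclusion probability, the expectation defining $g_{i,V}$ is affine in each of them. Differentiating along the diagonal therefore gives
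$$\sum_{j\in V\setminus\{i\}}\big(g_{i,V\setminus\{j\}}(z)-g_{i,V}(z)\big)=-z\,g_{i,V}'(z).$$
By parts, the integral of the right side over $[0,pw]$ is $r_{i,V}-pw\,g_{i,V}(pw)\le r_{i,V}$. Hence $\sum_{j\ne i}\mathbb E(R_j-R)\le b$.

By (10) and the Efron–Stein inequality, $\operatorname{Var}\sqrt R\le pb$. So $\mathbb E\sqrt R\ge(1-p)\sqrt b$, and
$$\mathbb E\big(\sqrt b-\sqrt R\big)^2=2b-2\sqrt b\;\mathbb E\sqrt R\ \le\ 2pb .$$
Since $(b-R)^+\le2\sqrt b\,|\sqrt b-\sqrt R|$, it follows that
$$\mathbb E(b-R)^+\le2b\sqrt{2p}\le3b/\lambda^2 .$$

Now condition on $t$, and let $c\ge R$ be the mean of $C_i$. Its variance is at most $c$. If $c\le b$, then $(b-C_i)^+$ has mean at most $b-c+\sqrt c$. If $c>b$, then $(b-C_i)^+\le\frac bc(c-C_i)^+$, which has mean at most $b/\sqrt c$. In both cases,
$$\mathbb E[(b-C_i)^+\mid t]\ \le\ (b-R)^++\sqrt b .$$
Finally, $\sqrt b\le b/\lambda^2$, and the event $t_i<w$ has probability $1/\lambda^2$. So, unconditionally, $\mathbb E(b-C_i)^+\le5b/\lambda^2$ whenever $r_i=b$.

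*Step 4: covering the shortfall.* Each proxy with $r_i<b$ has shortfall $(b-C_i)^+\le b$. Hence some outcome has
$$\sum_{i\in Q}(b-C_i)^+\le6qb/\lambda^2 .$$
Fix that outcome. Add to each $A_i$ its own $\lfloor(b-C_i)^+\rfloor+1$ objects from $X\setminus X_0$. Each of these contributes 1 to $C_i$, so (9) holds. For large $q$, the total number of objects needed is at most
$$\frac{qb}h+1+\frac{6qb}{\lambda^2}+q\ \le\ qb\Big(\frac1{\lambda-8\ln\lambda}+\frac7{\lambda^2}\Big)\ \le\ \frac{qb}{\lambda-9\ln\lambda}.$$
∎

To obtain perpetual thrashing, we move groups of proxies from trap to trap.

**Proposition VI.2.** *There is an absolute constant $J_0$ with the following property. In the common-catalog system, suppose that $J\ge J_0$, $b\ge(\ln J)^4$ and*
$$B\le(\ln J-11\ln\ln J)\,N .$$
*Then every cross-monotone rule has an admissible sequence on which, starting from empty lists, every request misses.*

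**Proof:** Divide the proxies as evenly as possible into $K=\lfloor\ln J\rfloor$ groups. For large $J$, each group size $q$ satisfies $q\ge q_0$, $b\ge(\ln q)^4$ and
$$\ln q-9\ln\ln q\ge\ln J-10\ln\ln J-1 .$$
Set aside $K+1$ disjoint blocks of objects, each just large enough for Prop. VI.1 to apply to every group, and a further set $D$ of $\lfloor b\rfloor+1$ objects. For large $J$, the number of objects this takes is at most
$$\frac{(1+O(1/\ln J))\,Jb}{\ln J-10\ln\ln J-1}\ \le\ \frac{Jb}{\ln J-11\ln\ln J}\ \le\ N .$$

The groups take turns cyclically. We maintain the invariant that, between turns, all lists of any one group lie within a single block. So at the start of a turn, no list meets $D$, and there is a block $X$ that no list meets.

Choose a trap in $X$ for the group whose turn it is. In the order of the trap, each member $i$ requests every object of the catalog exactly once, beginning with $D$ and ending with $A_i$.

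Suppose inductively that the earlier members $j$ have $L_j\subseteq A_j$. By (F1), at the end of the scan of $i$, the holders of any $n\in A_i$ are among $\{j\preceq i:n\in A_j\}$. By cross-monotonicity and (9), proxy $i$ cannot afford all of $A_i$. So $L_i\subseteq A_i$ by (F2). This completes the induction and preserves the invariant.

The requests of $i$ for $D$ miss, since its list started the scan inside a block. No other list meets $D$ and $|D|>b$, so after those requests $L_i\subseteq D$, by (F2). The rest of the scan consists of distinct objects outside $D$, so these requests miss too. ∎

Comparing with Prop. V.2, equal splitting attains the best possible leading term, $N\ln J$, among cross-monotone rules in this range of parameters.

### B. Discussion: a rule with memory

The rules above see who holds an object, but not who came first. Under the *seniority rule*, the whole length of an object is charged to the proxy that has held it continuously for the longest time. This is a variant of the first-touch accounting of shared pages in Linux [17], with the charge handed on when the payer evicts the object.

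**Proposition VI.3.** *Under the seniority rule, the common-catalog system is safe if $B\ge N+J$.*

**Proof:** A proxy's charge falls only when that proxy evicts, and then by at most 1 from a value above $b$. So once a proxy has evicted, its charge stays above $b-1$. The charges sum to at most $N\le J(b-1)$. Hence some proxy never evicts, and it holds the whole catalog after round 1.

List entries made after round 1 are junior to that proxy's entries, so they are never charged. Charges then change only when one of the finitely many older entries is evicted. Thus the charges are eventually constant and at most $b$. From then on nothing is evicted, so only finitely many misses remain. ∎

The cost of this rule is that proxies using the same object no longer pay equally for it.

## VII. Summary and Future Work

A cache with object sharing can miss forever while having room for everything requested of it. For a large common catalog of unit-length objects and equal allocations, excluding this requires $H_J-O(1)$ times the catalog size. For large $J$ and allocations of at least $(\ln J)^4$, no cross-monotone rule changes the leading term. For general working sets, allocating at the price $H_d/d$ in place of $1/d$, plus one maximal object length, is always sufficient.

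Three questions remain open. First, for large $J$ and $N\gg J$, our bounds place the threshold for $B/N$ between $H_J-1-\ln2$ and $H_J-1+o(1)$, but do not determine the additive constant. Second, we do not know whether Prop. VI.2 holds without cross-monotonicity. Third, Prop. VI.3 covers only a common catalog. It would be useful to have a simple rule that is safe for arbitrary working sets at allocations close to $\sum_{n\in W_i}\ell_n/d_n$.

## References

[1] G. Kesidis, N. Alfares, X. Li, B. Urgaonkar, M. Kandemir, and T. Konstantopoulos. On a caching system with object sharing. arXiv:1905.07641, 2019.

[2] Q. Pu, H. Li, M. Zaharia, A. Ghodsi, and I. Stoica. FairRide: Near-optimal, fair cache sharing. In *Proc. USENIX NSDI*, 2016.

[3] P.J. Denning. Thrashing: Its causes and prevention. In *Proc. AFIPS Fall Joint Computer Conference*, 1968.

[4] M. Kunjir, B. Fain, K. Munagala, and S. Babu. ROBUS: Fair cache allocation for multi-tenant data-parallel workloads. arXiv:1504.06736, 2015.

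[5] M. Dehghan, W. Chu, P. Nain, and D. Towsley. Sharing LRU cache resources among content providers: A utility-based approach. arXiv:1702.01823, 2017.

[6] J. Tan, G. Quan, K. Ji, and N. Shroff. On resource pooling and separation for LRU caching. arXiv:1708.01673, 2017.

[7] D.D. Sleator and R.E. Tarjan. Amortized efficiency of list update and paging rules. *Commun. ACM*, 28(2), 1985.

[8] S. Ibrahimpur, M. Purohit, Z. Svitkina, E. Vee, and J.R. Wang. Caching with reserves. arXiv:2207.05975, 2022.

[9] Z. Zhou, Y. Wang, C. Lai, S. Mao, and W. Zhang. PASCAL: A progress divergence-aware shared-cache model. arXiv:2609.10515, 2026.

[10] R.W. Rosenthal. A class of games possessing pure-strategy Nash equilibria. *Int. J. Game Theory*, 2, 1973.

[11] E. Anshelevich, A. Dasgupta, J. Kleinberg, É. Tardos, T. Wexler, and T. Roughgarden. The price of stability for network design with fair cost allocation. *SIAM J. Comput.*, 38(4), 2008.

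[12] S. Chawla, J. Naor, D. Panigrahi, M. Singh, and S.W. Umboh. Timing matters: Online dynamics in broadcast games. arXiv:1611.07745, 2016.

[13] H. Moulin and S. Shenker. Strategyproof sharing of submodular costs: Budget balance versus efficiency. *Economic Theory*, 18(3), 2001.

[14] H.-L. Chen, T. Roughgarden, and G. Valiant. Designing network protocols for good equilibria. *SIAM J. Comput.*, 39(5), 2010.

[15] E. Hairer, S.P. Nørsett, and G. Wanner. *Solving Ordinary Differential Equations I*, 2nd ed., Section III.1. Springer, 1993.

[16] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[17] Linux kernel documentation. Memory Resource Controller. https://docs.kernel.org/admin-guide/cgroup-v1/memory.html.
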